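\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A quasi-polynomial algorithm for Whittle's index\\ in environments of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact algorithms for Whittle's restless bandit index enumerate the states of a project, which is impossible when the state has many components. This paper considers projects whose state consists of a controlled mode, taking $m$ values, and an uncontrolled Markov environment that is known only through a simulator. For every fixed $m$, the optimal value of such a project is computed to accuracy $\varepsilon$ in time quasi-polynomial in $1/\varepsilon$ and in the effective horizon $H$. Nothing is assumed about the dimension, smoothness or mixing of the environment, and previous bounds in this generality were exponential in $H$. The algorithm yields the Whittle index whenever the marginal resource metric is bounded away from zero, and it also solves optimal switching problems with any fixed number of regimes. A lower bound shows that the restriction on $m$ is needed and that indexability cannot replace it: there are PCL-indexable projects, with marginal resource metrics between $1/2$ and $3/2$, for which approximating one index value takes $\exp(m^{\Omega(1)})$ simulator calls.
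\end{abstract}

\section{Introduction}
\label{s:intro}

Consider a discrete-time restless bandit \emph{project} \cite{whittle}. In each period its state $X_t$ is observed and an action $A_t\in\{0,1\}$ (passive or active) is taken. Action $a$ in state $x$ earns a reward $R^a_x\in[-1,1]$ and uses $Q^a_x\in[0,1]$ units of a resource. The discount factor is $\beta\in(0,1)$, and $H\triangleq 1/(1-\beta)$ is the \emph{effective horizon}. When the resource has unit price $\lambda$, the \emph{$\lambda$-price problem} is to maximize
\[
\Ex_x^\pi\Big[\sum_{t\geqslant0}\beta^t\big(R^{A_t}_{X_t}-\lambda Q^{A_t}_{X_t}\big)\Big]
\]
over policies $\pi$. Let $V_x^{a}(\lambda)$ be the maximum when the first action is $a$, and put $\Delta_x(\lambda)\triangleq V^1_x(\lambda)-V^0_x(\lambda)$. The project is \emph{indexable}, with \emph{Whittle index} $\lambda^*_x$, if $\Delta_x(\lambda)$ has the sign of $\lambda_x^*-\lambda$ for all $x$ and $\lambda$.

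Ni\~no-Mora \cite{nm20} gave a cubic-time algorithm for the index of a finite-state project that satisfies his indexability conditions, which are based on partial conservation laws (PCLs). His stated aim was to take Whittle's index beyond models with a one-dimensional state. Yet the number of states grows exponentially with the dimension, so no algorithm that lists them can go far in that direction.

In many multi-dimensional models, the part of the state that responds to the actions is small. A machine has a few wear levels, a plant a few operating regimes, and a buffer a few slots. The other components describe prices, demand, weather or channel conditions, together with their histories. We call the first part the \emph{mode} and the second the \emph{environment}. The environment cannot be ignored, since it drives both the rewards and the mode transitions. Each decision then depends on conditional expectations of later decisions, nested to a depth of order $H$, and evaluating these by simulation takes time exponential in $H$.

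The main contribution of this paper is to show that, for a fixed number $m$ of modes, \emph{polylogarithmic nesting depth suffices}, whatever the environment. This gives a quasi-polynomial algorithm for the $\lambda$-price problem (Theorem~\ref{t:main}) and for the Whittle index (Corollary~\ref{c:index}). The proof rests on an induction on $m$. A reference trajectory occupies one mode in each period, so a departure from it that lasts until the next meeting is a control problem with $m-1$ modes. We show that polylogarithmically many successive rounds of such problems solve the original one.

We also prove a lower bound that is exponential in a power of $m$ (Theorem~\ref{t:lower}). It holds for PCL-indexable projects with $Q^a_x=a$ and uniformly positive marginal resource metrics. Thus the conditions that make the index easy to compute from a table of states do not suffice when there is no such table.

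\subsection*{Structure of the Paper}
Section~\ref{s:lit} discusses earlier work, and Section~\ref{s:res} states the results. Section~\ref{s:ground} sets up nested simulation and the duality on which the algorithm is based. Section~\ref{s:alg} gives the algorithm and its analysis. Section~\ref{s:lower} proves the lower bounds. Sections~\ref{s:disc} and~\ref{s:concl} contain a discussion and conclusions.

\section{Review of Related Literature}
\label{s:lit}

The PCL approach and its adaptive-greedy algorithm were introduced in \cite{nm01,nm02}. For $n$ states, the implementation in \cite{nm20} takes $(2/3)n^3+O(n^2)$ operations after initialization. Akbarzadeh and Mahajan \cite{am} cover all indexable projects in cubic time, and Gast, Gaujal and Khun \cite{ggk} obtain $O(n^{2.5286})$. Projects driven by an exogenous signal are studied by Brown and Zhang \cite{bz}.

Methods that avoid listing the states include the random trees of Broadie and Glasserman \cite{bg} and the sparse sampling of Kearns, Mansour and Ng \cite{kmn}. Both are exponential in the horizon. The multilevel method of Beck et al.\ \cite{bjkk} is polynomial in $1/\varepsilon$ for a fixed discount factor, with an exponent that can be arbitrarily large as $\beta\nearrow1$. For general two-action problems in high dimension, exponential dependence on the horizon is unavoidable; see \cite{kmn,cost}. Regression methods for optimal switching, as in \cite{cl}, need basis functions that approximate the value function.

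The closest earlier result is due to Goldberg and Chen \cite{gc}. For optimal stopping of an arbitrary process, with $T$ dates and payoffs in $[0,1]$, they show that nesting depth $O(1/\varepsilon)$ suffices, and obtain running time $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$. The aim of bounding the nesting depth is theirs; see also the nested policy iteration in \cite{ks}. Their method has been applied to the Gittins index \cite{bbb} and extended to control with a limited number of action changes \cite{chen}. Here the mode may change in every period, and the depth is polylogarithmic in both $T$ and $1/\varepsilon$.

We use several standard devices: cost scaling by potentials \cite{gabow}, geometric increase of variables in parallel packing and covering \cite{ln}, randomized rounding with alteration \cite{srin}, and multiplicative weights \cite{ahk}. The lower bound uses Shamir's secret sharing \cite{shamir} in a game modeled on the sum-check protocol \cite{lfkn}.

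\section{Modulated Projects and Main Results}
\label{s:res}

\subsection{The Model}

\begin{definition}[Modulated project]
A project is \emph{modulated, with $m$ modes}, if its state is $x=(i,\xi)$ with $i\in\{1,\dots,m\}$, and the environment $\xi$ is a Markov chain whose transitions depend neither on $i$ nor on the action. When the environment moves from $\xi$ to $\xi'$, the mode moves from $i$ to $j$ with probability $P^a_{ij}(\xi,\xi')$.
\end{definition}

The environment takes values in any measurable space. An algorithm can call a \emph{simulator}, which samples $\xi'$ given $\xi$, and it can evaluate $R$, $Q$ and $P$. Running time counts these calls, random numbers, arithmetic operations and comparisons. Dimension therefore matters only through the cost of a call.

\subsection{PCL-Indexability and Margins}

For a set $S$ of states, consider the policy that takes action $a$ first and is afterwards active exactly on $S$. Starting from $x$, let $f_x^S$ and $g_x^S$ be the increases in expected discounted reward and resource use when $a$ is changed from $0$ to $1$. The quantity $g^S_x$ is the \emph{marginal resource metric}.

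We need the PCL conditions only for a nested family $\mathcal F=\{S_0,\dots,S_n\}$, where $S_k=\{x_1,\dots,x_k\}$ for some ordering of a finite state space. The project is then \emph{PCL$(\mathcal F)$-indexable} \cite[Definition~3]{nm20} if
\begin{itemize}
\item[(i)] $g_x^S>0$ for all $x$ and all $S\in\mathcal F$; and
\item[(ii)] the ratios $f_{x_k}^{S_{k-1}}/g_{x_k}^{S_{k-1}}$ are nonincreasing in $k$.
\end{itemize}
Such a project is indexable, these ratios are its index values, and every price has an optimal active set in $\mathcal F$ \cite[Theorem~1]{nm20}.

Say that a state $x$ has \emph{margin} $g\in(0,1]$ if every price has an optimal active set $S$ with $g_x^S\geqslant g$. Each $V^a_x$ is convex, and minus the resource use of an optimal policy is a subgradient. Hence $\Delta_x'\leqslant-g$ almost everywhere in this case. Every state of a PCL-indexable project has a positive margin.

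For example, take $Q^a_x=a$, and let the mode follow a fixed Markov chain that advances only in active periods. The rewards may depend arbitrarily on $(i,\xi)$. Couple the two policies defining $g^S_x$ through the same environment and the same sequence of modes. Their cumulative numbers of activations differ by one after the first period. This difference changes by at most one per period and stays zero once it is zero. Summation by parts gives $g_x^S\geqslant1-\beta$, so the project is indexable and all its states have margin $1/H$.

\subsection{Main Results}

\begin{theorem}
\label{t:main}
For each $m$ there are a constant $C_m$ and a randomized algorithm with the following property. Given a modulated project with $m$ modes, a state $x$, a price $\lambda$ and $\varepsilon\in(0,1)$, the algorithm computes $V^0_x(\lambda)$ and $V^1_x(\lambda)$ to within $\varepsilon$, with probability at least $2/3$, in time
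\[
\exp\Big(C_m\ln^{8m+1}\frac{3H(1+|\lambda|)}{\varepsilon}\Big).
\]
\end{theorem}

Indexability is not assumed. Taking medians reduces the failure probability to $\alpha$ at the cost of a factor $O(\ln(1/\alpha))$.

\begin{corollary}
\label{c:index}
If the project is indexable and $x$ has margin $g$, then $\lambda_x^*$ can be computed to within $\varepsilon$, with probability at least $2/3$, in time $\exp\big(C_m'\ln^{8m+1}(3H/(g\varepsilon))\big)$.
\end{corollary}

\begin{proof}
We have $|\Delta_x(\lambda)|\geqslant g|\lambda-\lambda^*_x|$ and $|\Delta_x(0)|\leqslant2H$, so $|\lambda_x^*|\leqslant2H/g$. Bisect this range, evaluating $\Delta_x$ to within $g\varepsilon/2$. A sign can be wrong only at a price within $\varepsilon/2$ of $\lambda^*_x$. Hence $\lambda^*_x$ stays within $\varepsilon/2$ of the current interval. Return the midpoint once the interval has length at most $\varepsilon$.
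\end{proof}

\begin{theorem}
\label{t:lower}
There is $c>0$ such that, for infinitely many $m$, there is a class of finite-state modulated projects with $m$ modes, $H\leqslant m$ and $Q_x^a=a$, for which the following hold.
\begin{itemize}
\item[\textup{(a)}] Each project is PCL$(\mathcal F)$-indexable for a nested family $\mathcal F$, with $1/2\leqslant g_x^S\leqslant3/2$ for all $x$ and all $S\in\mathcal F$.
\item[\textup{(b)}] Any algorithm that computes the index of a given state to within $1/m$, with probability at least $2/3$, makes at least $\exp(m^c)$ simulator calls in the worst case.
\end{itemize}
\end{theorem}

\section{Groundwork: Nested Simulation, Spines and Tolls}
\label{s:ground}

\subsection{Finite-Horizon Problems with Exits}

Let $Z=(Z_0,\dots,Z_T)$ be a process for which $Z_{t+1}$ can be sampled given $Z_0,\dots,Z_t$. Write $\Ex_t$ for expectation given the history up to time $t$.

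An \emph{$m$-mode problem} on $Z$ has modes $1,\dots,m$, an exit state $\partial$ and a finite action set $\mathcal A$. Action $a$ in mode $i$ at time $t<T$ has cost $c_t(i,a)$ and successor $s_{t+1}(i,a)\in\{1,\dots,m,\partial\}$. The successor is determined by the history up to time $t+1$, and $s_T\equiv\partial$. The cost may be any bounded function of the whole path. The least expected cost over adapted policies satisfies
\[
J_t(i)=\min_{a}\Ex_t\big[c_t(i,a)+J_{t+1}(s_{t+1}(i,a))\big],\qquad J_t(\partial)=0 .
\]
An adapted array $\varphi_t(i)$ with $\varphi_t(\partial)=0$ is a \emph{$\tau$-subsolution} if
\begin{equation}
\label{e:sub}
\varphi_t(i)\leqslant\Ex_t\big[c_t(i,a)+\varphi_{t+1}(s_{t+1}(i,a))\big]+\tau\qquad\text{for all }t,i,a.
\end{equation}
Backward induction then gives $\varphi\leqslant J+T\tau$.

\subsection{Layers of Nested Simulation}

The algorithm enlarges the simulated process repeatedly. A \emph{layer} replaces $Z_t$ by $(Z_t,Y_t)$, where $Y_t$ is computed from the history so far, fresh random numbers and \emph{estimates}. An estimate approximates $\Ex[\Phi\mid Z'_0,\dots,Z'_t]$. Here $\Phi$ is a bounded function of the whole path of $Z$, and $Z'$ is either $Z$ or one of the processes from which $Z$ was built. The estimate is a mean over independent samples. Each sample continues $Z'$ from time $t$ and regenerates, from time $0$, the layers between $Z'$ and $Z$.

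The randomness of a layer carries no information about the future of the process below it. Adding a layer therefore changes neither $\Ex_t$ of an existing variable nor the value of an existing problem, and we keep the single symbol $\Ex_t$. Several constructions on the same process can be run side by side in common layers.

Each estimate has a prescribed tolerance. We analyze an \emph{idealized} run, in which an estimate that misses its tolerance is moved to the nearest value that meets it. In that run, error bounds hold surely. A layer has \emph{size} at most $W$ if, per period, it uses at most $W$ estimates and $W$ other operations, and if each $\Phi$ takes at most $W$ operations to evaluate and is at most $W$ times its tolerance in absolute value.

\begin{lemma}
\label{l:sim}
Let $W\geqslant\max(T,2)$. A path of a process with $D$ layers of size at most $W$ can be generated in time $(WD)^{O(D)}$, so that it agrees with the idealized run with probability at least $5/6$.
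\end{lemma}

\begin{proof}
Use $n$ samples per estimate. A path with $k$ layers needs at most $3W^2n$ paths with $k-1$ layers. Thus the work and the number of estimates are both $(Wn)^{O(D)}$. In the idealized run, Hoeffding's inequality shows that a given estimate is moved with probability at most $2\exp(-n/(2W^2))$. Take $n=(WD)^C$ for a large constant $C$. With probability at least $5/6$ no estimate is moved, and then the actual run with the same random numbers is identical.
\end{proof}

It therefore suffices to prove the following bound on the number of layers.

\begin{proposition}
\label{p:depth}
Consider an $m$-mode problem with $|c_t(i,a)|\leqslant B$. Let $0<\varepsilon\leqslant B$ and $\Lambda\geqslant\max(3,T,|\mathcal A|,B/\varepsilon)$. Adapted numbers $\widetilde J_t(i)$ with $|\widetilde J_t(i)-J_t(i)|\leqslant\varepsilon$ for all $t,i$ can be computed with $O(\ln^{8m}\Lambda)$ layers of size $\Lambda^{O(1)}$. The constants depend only on $m$.
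\end{proposition}

We argue by induction on $m$, the case $m=0$ being empty. Fix $m\geqslant1$, assume the result for $m-1$, and put $L\triangleq\ln\Lambda$. We work with a tolerance $\tau$, chosen in Section~\ref{s:finish}. In every problem that arises, the number of actions and the ratios of costs and tolls to $\tau$ are $\Lambda^{O(1)}$. A \emph{pass} is one use of the induction hypothesis together with $O(1)$ further layers.

\subsection{Spines, Excursions and Tolls}

Consider an $m$-mode problem with \emph{adapted, nonnegative} costs, a starting time $t_0$ and a starting mode $i_0$. Suppose that it \emph{ends} at a stopping time $\zeta\in[t_0,T]$, meaning that from time $\zeta$ on all successors are $\partial$ and all costs are zero. Sums over $t$ run over $t_0\leqslant t<\zeta$ unless otherwise stated. In each lemma, $\Eb$ denotes expectation given the history at $t_0$ of the process supplied as its input. It thus averages over all randomness in the layers that the lemma adds.

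A \emph{spine} is a policy from $(t_0,i_0)$ that does not exit before $\zeta$. Its modes $\gamma_t$, its actions and its costs $c^\gamma_t$ are recorded in the process, and we put $\gamma_\zeta=\partial$. Its \emph{gap} is
\[
\Gamma\triangleq\Eb\Big[\sum_t c_t^\gamma-J_{t_0}(i_0)\Big].
\]

An \emph{excursion from $t$} is a policy started at $(t,\gamma_t)$. It lasts until the first time $\sigma>t$ at which it is on the spine again; if it exits first, then $\sigma=\zeta$. It \emph{covers} the periods in $[t,\sigma)$. Its \emph{saving} is the cost of the spine over these periods minus its own cost.

A \emph{schedule} is a policy that follows the spine except during nonoverlapping excursions, which it starts at adapted times. Let $G$ be the sum of their savings, and let $y_t\in\{0,1\}$ indicate that one of them covers $t$. Then $y_t$ is adapted, and the schedule costs $\sum_tc^\gamma_t-G$.

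\emph{Tolls} are adapted numbers $p_t\geqslant0$. The \emph{net saving} of an excursion is its saving minus the tolls of the periods it covers. Let $e_t(p)$ be the largest conditional expectation, at time $t$, of the net saving of an excursion from $t$. It is convex and nonincreasing in $p$. Call $p$ \emph{feasible} if $e_t(p)\leqslant\tau$ for all $t$.

Put $\Pi_t\triangleq\sum_{t\leqslant k<\zeta}(c^\gamma_k-p_k)$. Delete the mode $\gamma_t$ at each time $t$, and treat an arrival there as an exit with additional cost $\Pi_t$. After relabeling, this is an $(m-1)$-mode problem. Denote its value by $\varphi^p_t(i)$ for $i\neq\gamma_t$. Put $\varphi^p_t(\gamma_t)\triangleq\Ex_t\Pi_t$, and $\varphi_t^p\triangleq0$ for $t\geqslant\zeta$. The net saving of an excursion equals $\Pi_t-\Pi_\sigma$ minus its cost, so
\begin{equation}
\label{e:exc}
e_t(p)=\varphi^p_t(\gamma_t)-\min_a\Ex_t\big[c_t(\gamma_t,a)+\varphi^p_{t+1}(s_{t+1}(\gamma_t,a))\big].
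\end{equation}

\begin{lemma}
\label{l:dual}
\mbox{}
\begin{itemize}
\item[\textup{(a)}] If $p$ is feasible, then $\varphi^p$ is a $\tau$-subsolution from time $t_0$ on, and
\[
\Eb\varphi^p_{t_0}(i_0)=\Eb J_{t_0}(i_0)+\Gamma-\Eb\sum_tp_t .
\]
In particular, $\Gamma\leqslant\Eb\sum_tp_t+T\tau$.
\item[\textup{(b)}] The tolls $p^*_t\triangleq c_t^\gamma+\Ex_tJ_{t+1}(\gamma_{t+1})-J_t(\gamma_t)$ satisfy $\Eb\sum_tp^*_t=\Gamma$. Every schedule has $\Eb G\leqslant\Eb\sum_tp_t^*y_t$.
\item[\textup{(c)}] Given $p$, one pass computes $\varphi^p$ to within $\tau/8$. For every $t$, it also computes an adapted number $\tilde e_t$ and an excursion from $t$, such that $e_t(p)$ and the conditional expected net saving of this excursion are both within $\tau/8$ of $\tilde e_t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Off the spine, \eqref{e:sub} follows from the optimality equations of the smaller problem. On the spine it follows from \eqref{e:exc}, and for $t\geqslant\zeta$ it is trivial. The identity is the definition of $\Pi_{t_0}$, and the last claim follows from $\varphi^p\leqslant J+T\tau$.

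(b) The optimality equations give $p^*\geqslant0$. For these tolls $\Ex_t\Pi_t=J_t(\gamma_t)$, by telescoping. This proves the first claim and shows that $\varphi^{p^*}=J$. Hence $e_t(p^*)=0$ by \eqref{e:exc}. Sum over the starting times of the schedule.

(c) Compute the value of the smaller problem and $\Ex_t\Pi_t$ to within $\tau/(100T)$. Use these numbers to estimate the expectation in \eqref{e:sub}, with $\varphi=\varphi^p$, for every $(t,i,a)$, with the same tolerance. Insert the results in \eqref{e:exc} to get $\tilde e_t$. Let each excursion take the actions with the least estimate. It loses at most $4\tau/(100T)$ per period.
\end{proof}

\section{A Recursive Algorithm for Projects with a Fixed Number of Modes}
\label{s:alg}

We first construct feasible tolls and a schedule whose values are within a polylogarithmic factor of each other. We then use this construction in two ways: to improve a spine, and to find nearly optimal tolls. Together, these halve the error of an approximate value function.

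\subsection{Approximate Tolls and Schedules}

\begin{lemma}
\label{l:approx}
There is $K=O(L^2)$, with $K\geqslant1$, such that the following holds. Given a spine and tolls $p$, one can compute in $O(L^2)$ passes further tolls $q$ and a schedule, such that $p+q$ is feasible and
\begin{equation}
\label{e:approx}
\Eb\sum_tq_t\leqslant K\,\Eb\Big[G-\sum_tp_ty_t\Big].
\end{equation}
\end{lemma}

\begin{proof}
Start with $q=0$. Process scales $b$, beginning with an upper bound, at least $\tau$, on the total cost of the spine. Halve $b$ each time, and finish with the scale in $(\tau/2,\tau]$. We maintain $e_t(p+q)\leqslant2b$ for all $t$ at the start of scale $b$.

Scale $b$ has rounds $j=0,\dots,h$, where $h=\lceil\log_2T\rceil$. Put $\theta_j\triangleq2^{j-h}$. In round $j$, apply Lemma~\ref{l:dual}(c) to the current tolls $p+q$. Let $U_j$ be the set of $t\in U_{j-1}$ with $\tilde e_t>3b/4$, where $U_{-1}$ contains all periods. Increase $q_t$ by $2b\theta_j$ for $t\in U_j$.

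A period that drops out has $e_t\leqslant b$ from then on. A period in $U_h$ receives a toll $2b$, so its $e_t$ becomes nonpositive. This maintains the invariant, and the final tolls are feasible.

Fix a round, and write $U=U_j$ and $\theta=\theta_j$. For $t\in U$, the excursion found in this round has conditional expected net saving at least $b/2$. Let $\sigma_t$ be its end. We claim that
\begin{equation}
\label{e:block}
\Ex_t\big|U\cap[t,\sigma_t)\big|\leqslant2/\theta\qquad(t\in U).
\end{equation}
For $j=0$ this holds because $\theta\leqslant1/T$. For $j\geqslant1$, the expected net saving of the same excursion was at most $2b$ at the start of the scale. Round $j-1$ then added a toll $b\theta$ to every period of $U$. The expected net saving is still positive, which proves \eqref{e:block}.

Mark each $t\in U$ independently with probability $\theta/4$, using fresh random numbers. Form a schedule that starts the excursion of each marked period, unless an earlier excursion still covers that period. The expected number of marks is $(\theta/4)\Eb|U|$. A marked period can be skipped only if it lies in $(t,\sigma_t)$ for another marked $t$. By \eqref{e:block}, the expected number skipped is at most
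\[
(\theta/4)^2(2/\theta)\,\Eb|U|=(\theta/8)\,\Eb|U| .
\]
Thus at least $(\theta/8)\Eb|U|$ excursions start on average. The decision to start is adapted, and each started excursion has conditional expected saving at least $b/2$ net of the tolls $p$. Therefore
\[
\Eb\Big[G-\sum_tp_ty_t\Big]\geqslant\frac{b\theta}{16}\,\Eb|U| .
\]
The right-hand side is $1/32$ of the expected toll added in the round. Finally, choose one of the $O(L^2)$ rounds of all scales uniformly at random at time $t_0$, and use its schedule. This gives \eqref{e:approx}, with $K$ equal to $32$ times the number of rounds.
\end{proof}

\subsection{Nearly Optimal Spines and Tolls}

\begin{lemma}
\label{l:spine}
If no action leads to an exit before time $T$, then a spine with gap at most $2T\tau$ can be computed in $O(L^5)$ passes.
\end{lemma}

\begin{proof}
Here $\zeta=T$ and every policy is a spine. Start with any policy. Apply Lemma~\ref{l:approx} with $p=0$, and take the schedule as the new spine. By \eqref{e:approx} and Lemma~\ref{l:dual}(a), the new gap is
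\[
\Gamma'=\Gamma-\Eb G\leqslant\Gamma-(\Gamma-T\tau)/K .
\]
Hence $\Gamma'-T\tau\leqslant(1-1/K)(\Gamma-T\tau)$. This inequality is preserved by averaging over the randomness of earlier iterations. So $O(KL)$ iterations suffice.
\end{proof}

This iteration fails when exits are possible, since a schedule that exits is not a spine. The next lemma keeps the spine fixed and improves the tolls.

\begin{lemma}
\label{l:tolls}
Suppose that $\sum_tc_t^\gamma\leqslant M$ on every path. For any fixed $\rho\in(0,1)$, feasible tolls $\bar p$ with $\Eb\sum_t\bar p_t\leqslant\Gamma+\rho M$ can be computed in $O(L^7)$ passes.
\end{lemma}

\begin{proof}
Rescale so that $M=1$. Costs are nonnegative, and $J_{t+1}(\gamma_{t+1})$ is at most the expected remaining cost of the spine. Hence $\Gamma\leqslant1$ and $p^*_t\leqslant1$. Put
\[
\eta\triangleq\frac{\rho}{2K^2},\qquad N\triangleq\Big\lceil\frac{2(1+\ln T)}{\rho\eta}\Big\rceil=O(L^5),\qquad p^1_t\triangleq\frac1T .
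\]
For $n=1,\dots,N$, apply Lemma~\ref{l:approx} to $p^n$, obtaining $q^n$ and a schedule with indicators $y^n$. Then set
\[
h^n_t\triangleq1-Ky^n_t,\qquad p_t^{n+1}\triangleq\min\{1,\,p^n_t(1-\eta h^n_t)\}.
\]
These tolls are adapted. The average $\bar p$ of the $N$ feasible tolls $p^n+q^n$ is feasible, by convexity. By \eqref{e:approx} and Lemma~\ref{l:dual}(b),
\begin{equation}
\label{e:mw}
\Eb\sum_t(p^n_t+q^n_t)\leqslant\Eb\sum_t\big(p^n_t+K(p^*_t-p^n_t)y^n_t\big)
=\Gamma+\Eb\sum_t(p^n_t-p^*_t)h^n_t .
\end{equation}

Fix a path and a period $t$. The function $\psi(u)=u-p_t^*\ln u$ is nonnegative on $(0,1]$ and nondecreasing on $[1,\infty)$. Since $-\ln(1-v)\leqslant v+v^2$ for $|v|\leqslant1/2$,
\[
\psi(p^{n+1}_t)-\psi(p^n_t)\leqslant-\eta(p^n_t-p^*_t)h^n_t+\eta^2K^2p_t^* .
\]
Summing over $n$ gives
\[
\frac1N\sum_n(p^n_t-p^*_t)h^n_t\leqslant\frac{1/T+p_t^*\ln T}{\eta N}+\eta K^2p_t^* .
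\]
Sum over $t$ and take expectations. Since $\Eb\sum_tp_t^*\leqslant1$, the result is at most $\rho$. Now average \eqref{e:mw} over $n$.
\end{proof}

\subsection{Halving the Error}

Lemma~\ref{l:tolls} needs a cheap spine, and that spine must last about as long as an optimal policy does. We obtain one by adding actions that are never profitable.

\begin{lemma}
\label{l:halve}
Consider an $m$-mode problem with adapted nonnegative costs and $J\leqslant\delta$ everywhere, where $\delta\geqslant2T\tau$. In $O(L^7)$ successive passes, one can compute a $3\tau$-subsolution $\Psi\geqslant0$ with $\Psi\geqslant J-\delta/4-\tau$ everywhere.
\end{lemma}

\begin{proof}
\emph{Step 1: added actions.} Define an enlarged problem with actions $(j,a,\iota)$, where $j$ is a mode, $a\in\mathcal A$ and $\iota\in\{0,1\}$. In mode $i$, this action costs $c_t(j,a)+\delta 1_{\{j\neq i\}}$ and leads to $s_{t+1}(j,a)$. If $\iota=1$, however, an exit before time $T$ is replaced by a move to mode $1$. The original actions are those with $j=i$ and $\iota=0$. Because $0\leqslant J\leqslant\delta$, the array $J$ satisfies the enlarged optimality equations, so it is still the value.

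\emph{Step 2: a spine.} Fix $(t_0,i_0)$. The actions with $\iota=1$ form a problem with no exit before $T$. Lemma~\ref{l:spine} gives a spine for it with gap at most $\delta$. Put $C_t\triangleq\sum_{t_0\leqslant k<t}c^\gamma_k$.

Let $\vartheta$ be the exit time of any policy of the enlarged problem that starts at $(t_0,i_0)$ and has expected cost at most $2\delta$. Imitate this policy with $\iota=1$ until $\vartheta$, and then copy the actions of the spine. The first copied action costs at most $\delta$ more than it costs the spine, and it leads back to the spine. Comparing this policy with the spine gives
\[
\Eb C_T-\delta\leqslant2\delta+\delta+\Eb[C_T-C_\vartheta],
\]
that is,
\begin{equation}
\label{e:life}
\Eb C_\vartheta\leqslant4\delta .
\end{equation}

\emph{Step 3: truncation.} Let $\zeta$ be the first $t$ with $C_{t+1}>32\delta$, or $T$ if there is none. This is a stopping time, because $c_t^\gamma$ is adapted. Let $J^\zeta$ be the value of the enlarged problem ended at $\zeta$. Costs are nonnegative, so $J^\zeta\leqslant J\leqslant\delta$.

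Consider the policy that is optimal for the truncated problem until $\zeta$ and optimal for the enlarged problem afterwards. If $\vartheta$ is its exit time, its expected cost is at most
\[
\Eb J^\zeta_{t_0}(i_0)+\delta\,\Eb1_{\{\vartheta>\zeta\}}\leqslant2\delta .
\]
On $\{\vartheta>\zeta\}$ we have $C_\vartheta>32\delta$. By \eqref{e:life}, this event has probability at most $1/8$. It follows that
\[
J_{t_0}(i_0)\leqslant\Eb J^\zeta_{t_0}(i_0)+\delta/8 .
\]

\emph{Step 4: a subsolution for one starting point.} Apply Lemma~\ref{l:tolls} to the truncated problem, with $M=32\delta$ and $\rho=1/256$. Put $\varphi=\varphi^{\bar p}$. By Lemma~\ref{l:dual}(a) and Step 3,
\[
\Eb\varphi_{t_0}(i_0)\geqslant J_{t_0}(i_0)-\delta/4 .
\]
Moreover, $\varphi$ satisfies \eqref{e:sub} for the original problem at all $t\geqslant t_0$. Before $\zeta$ this holds because the original actions are available. From $\zeta$ on it holds because $\varphi=0$ and $c\geqslant0$.

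Let $\bar\varphi^{\,t_0,i_0}_t(i)$ be the expectation of $\varphi_t(i)$ given the history, up to time $t$, of the input process of this lemma. The original costs and successors are adapted to that process. Hence $\bar\varphi^{\,t_0,i_0}$ also satisfies \eqref{e:sub}, and its value at $(t_0,i_0)$ is at least $J_{t_0}(i_0)-\delta/4$. Lemma~\ref{l:dual}(c) and one more layer give an approximation $\tilde\varphi^{\,t_0,i_0}$ of it to within $\tau$.

\emph{Step 5: all starting points.} Carry out Steps 2--4 side by side for the $Tm$ pairs $(t_0,i_0)$, and put
\[
\Psi_t(i)\triangleq\max\Big\{0,\ \max_{t_0\leqslant t,\ i_0}\tilde\varphi^{\,t_0,i_0}_t(i)\Big\}.
\]
The pair $(t,i)$ gives the required lower bound. A term that attains the maximum at time $t$ is also present at time $t+1$. That term satisfies \eqref{e:sub} with $3\tau$ in place of $\tau$, and therefore so does $\Psi$.
\end{proof}

\subsection{The Algorithm and Its Complexity}
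\label{s:finish}

To \emph{reduce} a problem by an adapted array $\Psi$, estimate the reduced costs
\[
\Ex_t\big[c_t(i,a)+\Psi_{t+1}(s_{t+1}(i,a))\big]-\Psi_t(i)
\]
to within $\tau$, and take their positive parts as the new costs. These are adapted and nonnegative. With the exact reduced costs, the value would be $J-\Psi$. If $\Psi$ is a $3\tau$-subsolution, the new costs are within $3\tau$ of the exact ones. The new value $J'$ then satisfies
\begin{equation}
\label{e:reduce}
|J'-(J-\Psi)|\leqslant3T\tau .
\end{equation}

\begin{algorithm}[H]
\caption{Recursive scaling algorithm for an $m$-mode problem.}
\label{a:main}
$r:=\lceil\log_2(6TB/\varepsilon)\rceil$; \ $\tau:=\varepsilon/(100Tr)$; \ $\delta:=3TB$\;
$\Psi^0_t(i):=-(T-t)B$; \ reduce the problem by $\Psi^0$\;
\For{$k:=1$ \KwTo $r$}{
compute $\Psi^k$ for the current problem and the bound $\delta$, by Lemma~\ref{l:halve}\;
reduce the problem by $\Psi^k$; \ $\delta:=\delta/2$\;
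}
\KwRet $\widetilde J:=\Psi^0+\dots+\Psi^r$\;
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{p:depth}]
The array $\Psi^0$ is a $0$-subsolution, and $J-\Psi^0\leqslant2TB$. So the first reduced problem has value at most $3TB$. In each iteration $\delta>\varepsilon/2$. Lemma~\ref{l:halve} and \eqref{e:reduce} show that the next value is at most $\delta/4+4T\tau\leqslant\delta/2$. The last value lies in $[0,\varepsilon/2]$. Adding the errors in \eqref{e:reduce},
\[
|\widetilde J-J|\leqslant\varepsilon/2+3(r+1)T\tau\leqslant\varepsilon .
\]

For $k\geqslant1$ we have $0\leqslant\Psi^k\leqslant\delta+3T\tau$. Hence the reduced costs remain $O(TB)$, and all costs and tolls passed to the recursion are at most $\Lambda^{O(1)}\tau$. The number of actions grows by the factor $2m$.

There are $O(L)$ iterations, and so $O(L^8)$ successive passes. By induction each pass takes $O(L^{8(m-1)})$ layers, which gives $O(L^{8m})$ layers in all. At most $Tm$ passes run side by side, and the work outside the recursion is polynomial in $\Lambda$. Thus the layers have size $\Lambda^{O(1)}$.
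\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $B=1+|\lambda|$ and $T=\lceil H\ln(4HB/\varepsilon)\rceil$. Dropping the periods from $T$ on changes the value of any policy by at most $\varepsilon/4$. Let $Z_t$ consist of the environment and an independent uniform variable. Use the latter to realize the mode transitions as successors. This does not change the optimality equations.

Take the costs $-\beta^t(R^a_x-\lambda Q^a_x)$, and allow only the prescribed action at time $0$. Apply Proposition~\ref{p:depth} with accuracy $\varepsilon/2$, and then Lemma~\ref{l:sim}, once for each first action. The time is $\Lambda^{O(\ln^{8m}\Lambda)}$, where $\Lambda$ is polynomial in $3HB/\varepsilon$.
\end{proof}

\section{Lower Bounds for a Growing Number of Modes}
\label{s:lower}

\subsection{A Game with Hidden Labels}

Fix a prime $q\geqslant5$ and an integer $n\geqslant1$. Consider a tree of depth $n$ in which the children of each internal node are indexed by the nonzero elements $u$ of the field $\mathbb F_q$. The root has a label $z\in\{0,1\}$. Each internal node $v$ has an independent uniform slope $b_v\in\mathbb F_q$. Its child $u$ has the label of $v$ plus $b_vu$. These labels are drawn once and define the instance.

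The environment descends the tree through uniformly random children, showing only its position. From a leaf it moves to an absorbing state that shows the label of that leaf.

The controller holds a claim $k\in\mathbb F_q$, initially $0$. Before each descent it builds an element $b\in\mathbb F_q$, starting from $b=0$, by $\lceil\log_2q\rceil$ binary moves $b\mapsto2b+a$. When child $u$ is drawn, the claim becomes $k+bu$. The controller wins if its final claim equals the label of the leaf. The mode is $(k,b)$, so there are $q^2$ modes and $N\triangleq n\lceil\log_2q\rceil$ moves.

\begin{lemma}
\label{l:game}
The optimal probability of winning is $1$ if $z=0$, and at most $1-(1-1/(q-1))^n$ if $z=1$. An algorithm that makes fewer than $2^n$ simulator calls has the same output distribution, averaged over the slopes, in both cases.
\end{lemma}

\begin{proof}
If $z=0$, choose $b=b_v$ at every node. If the claim differs from the current label, then for any $b$ the two become equal for at most one $u$. This proves the first assertion.

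Next, the joint law of the labels of any fixed set of fewer than $2^n$ leaves does not depend on the root label in $\mathbb F_q$. We prove this by induction, the case of depth zero being trivial. Given their root labels, the subtrees of the children are independent. At most one of them contains $2^{n-1}$ or more of the chosen leaves. Its root label is uniform, since $u\neq0$. In each other subtree, the law of the chosen labels does not depend on its root label, by induction.

A simulator call reveals at most one leaf label. Hence every transcript of fewer than $2^n$ adaptive calls has the same probability in both cases.
\end{proof}

The two values differ by at least $e^{-n/(q-2)}$. With $m=q^2$ modes, accuracy $\varepsilon$ therefore requires $(1/\varepsilon)^{\Omega(\sqrt m)}$ calls for small $\varepsilon$, already at horizon $O(\sqrt m\,\ln m\,\ln(1/\varepsilon))$.

\subsection{Embedding the Game in a PCL-Indexable Project}

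To prove Theorem~\ref{t:lower}, we spread each move over many periods. A single action then has almost no effect on future resource use, although a whole block of actions can determine a move at little cost.

Take $q$ large and $n=\lfloor(q-1)/8\rfloor$. If $z=1$, the probability of winning is then at most $1/8$. For a large absolute integer $C$, put
\[
R\triangleq1000N^2,\quad \Theta\triangleq60NR^2,\quad \ell\triangleq CR\Theta^2,\quad d\triangleq R/\ell,\quad H\triangleq10(N\ell^2+2).
\]
Note that $2d^2H\leqslant\Theta$. Let $F$ be the distribution function with density $\max(0,1-|y|)$. Let $w$ be a symmetric variable with finitely many values in $[-1,1]$, such that $\Prob\{w+y>0\}$ and $\Prob\{w+y\geqslant0\}$ are within $d^2$ of $F(y)$ for every $y$. The project has $Q^a_x=a$ and is defined as follows.

\begin{itemize}
\item In the initial state $o$ both actions earn zero. The active action switches a flag on with probability $\kappa\triangleq1/(4\Theta)$. Otherwise the flag is off.
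\item In every later period, the environment shows a fresh \emph{shock} $(w,\chi)$, where $\chi$ is an independent uniform sign. The active action earns $w$.
\item Each move of the game is replaced by a block of $\ell^2$ periods. A counter $\theta$ starts the block at $0$, and action $a$ adds $\chi(2a-1)$ to it. At the end of the block the move is $1$ with probability $\pi(\theta)\triangleq\min\{1,\max\{0,(\theta+\ell)/(2\ell)\}\}$, and $0$ otherwise.
\item If the flag is on and the game is won, both actions earn an additional $R/H\leqslant1$ in every period from $N\ell^2+2$ on. This prize is worth $R$ at that time.
\end{itemize}

The mode consists of $(k,b)$, the counter and the flag, so $m=2q^2(2\ell^2+1)$. The clock is part of the environment. A state whose counter is larger in absolute value than the time elapsed in the block behaves as a copy of the state with counter zero. All states at time zero behave as copies of $o$. For large $q$ we have $H\leqslant m\leqslant q^{O(1)}$. The rewards lie in $[-2,2]$; halving them at the end of the proof halves the indices and leaves the marginal resource metrics unchanged.

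\begin{lemma}
\label{l:marg}
If $S$ is an optimal active set for some price $\lambda$, then $1/2\leqslant g^S_x\leqslant3/2$ for all $x$.
\end{lemma}

\begin{proof}
Consider a state within a block. Let $v(\theta)$ and $u(\theta)$ be the optimal value and the resource use under $S$ from the next period on, as functions of the updated counter. They are averaged over the next shock and, at the end of a block, over the move and the descent.

Copy the actions of an optimal policy after shifting the counter by $2$. The move of the block changes with probability at most $1/\ell$, and only the prize can be affected. Thus $|v(\theta+1)-v(\theta-1)|\leqslant d$. The advantage of the active action is therefore $w-\lambda+\chi d'$, where $|d'|\leqslant d$ and $d'$ does not depend on the shock. After the last block, the same holds with $d'=0$.

The density of $F$ is bounded by $1$ and is $1$-Lipschitz. Averaging over the shock gives two facts, however $S$ breaks ties:
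\begin{itemize}
\item[(i)] the probability of activation is within $2d^2$ of $F(-\lambda)$;
\item[(ii)] within a block, the probability that the counter rises is within $2d$ of $1/2$.
\end{itemize}
By (i), the resource use from any period after the first, averaged over its shock, is within $2d^2H\leqslant\Theta$ of $HF(-\lambda)$.

We now compare $u(\theta+1)$ and $u(\theta-1)$. Run both processes for $h$ periods, where $h$ is the smaller of $\lfloor1/d\rfloor$ and the number of periods left in the block. By (i), their expected resource use in these periods differs by at most $4d$. The resource use afterwards is a common function $\omega$ of the counter, with oscillation at most $2\Theta$. By (ii), each counter path has relative entropy at most $16hd^2$ with respect to simple random walk. By Pinsker's inequality, it is within total variation distance $3\sqrt d$ of that walk.

If $h=\lfloor1/d\rfloor$, the endpoints of two simple random walks started $2$ apart have laws within distance $O(\sqrt d)$. Otherwise the block has ended. Then $\omega$ is a mixture, with weight $\pi(\theta)$, of two numbers at most $2\Theta$ apart, so a shift by $2$ changes it by at most $2\Theta/\ell$. In both cases,
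\[
|u(\theta+1)-u(\theta-1)|=O(\Theta\sqrt d)=O(C^{-1/2}).
\]
This is at most $1/2$ for large $C$. Since $g^S_x=1+\beta\chi\,(u(\theta+1)-u(\theta-1))$, the claim follows within blocks. After the last block $g^S_x=1$, and at the initial state $|g^S_o-1|\leqslant2\Theta\kappa=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(a) By Lemma~\ref{l:marg}, each $\Delta_x$ is continuous and piecewise linear with slopes in $[-3/2,-1/2]$. Hence the project is indexable. Order the states by nonincreasing index, and let $\mathcal F$ be the resulting nested family. Both $S_{k-1}$ and $S_k$ are optimal at the price $\lambda^*_{x_k}$. So Lemma~\ref{l:marg} applies to every set in $\mathcal F$. Also $f^{S_{k-1}}_{x_k}-\lambda^*_{x_k}g^{S_{k-1}}_{x_k}=\Delta_{x_k}(\lambda^*_{x_k})=0$. Both PCL conditions follow.

(b) At price zero, $\Delta_o(0)=\beta\kappa E$, where $E\geqslant0$ is the increase in optimal value due to the flag. If $z=1$, then $E\leqslant R/8$.

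Suppose that $z=0$, and put $y=6\sqrt N/\ell$, so that $4d^2\leqslant y\leqslant1/2$. To obtain move $1$ in a block, be active when $w+\chi y>0$. The increments of the counter are then independent, with mean at least $2y-y^2-2d^2\geqslant y$. By Chebyshev's inequality, the final counter is below $\ell$ with probability at most $1/(25N)$. Move $0$ is obtained symmetrically. The game is thus won with probability at least $0.96$, and the prize is discounted by a factor of at least $0.9$. Compared with being active when $w>0$, the loss per period is at most $y\,\Prob\{|w|\leqslant y\}\leqslant3y^2$. Therefore
\[
E\geqslant0.96\cdot0.9\,R-108N^2\geqslant3R/4 .
\]

The bounds on the slope of $\Delta_o$ now give $\lambda_o^*\geqslant\beta\kappa R/2$ if $z=0$, and $\lambda_o^*\leqslant\beta\kappa R/4$ if $z=1$. The difference is at least $\beta/(960NR)$. Even after halving the rewards, it exceeds $2/m$. An estimate of $\lambda^*_o$ to within $1/m$ therefore determines $z$. The rewards and mode transitions do not depend on the labels, and a simulator call still reveals at most one leaf label. By Lemma~\ref{l:game}, at least $2^n\geqslant\exp(m^c)$ calls are needed.
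\end{proof}

\section{Discussion}
\label{s:disc}

Proposition~\ref{p:depth} allows any finite action set and any dependence on the history of the environment. It therefore covers finite-horizon optimal switching with a fixed number of regimes, storage with a fixed number of inventory levels, and multiple stopping with a fixed number of rights. The number of switches is not restricted. Optimal stopping is the case $m=1$. Acting greedily on the computed values, at a polynomially finer accuracy, gives a nearly optimal policy within a bound of the same form.

The algorithm is not polynomial, and its constants are far too large for practical use. No numerical performance is claimed. Two questions remain open. The first is whether polynomial time is possible for every fixed $m$; by Lemma~\ref{l:game}, the degree would have to grow at least like $\sqrt m$. The second is whether the nesting depth can be made polynomial in $m$ and $\ln(H/\varepsilon)$ jointly, which would match the form of Theorem~\ref{t:lower}.

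\section{Conclusions}
\label{s:concl}

This paper has established the following results.
\begin{itemize}
\item[-] A project with a fixed number of controlled modes can be solved in quasi-polynomial time in any environment that can be simulated.
\item[-] If the project is indexable, its Whittle index can be approximated in time quasi-polynomial in the horizon, the inverse accuracy and the inverse margin, without listing its states.
\item[-] When the number of modes grows, the number of simulator calls must be exponential in a power of it, even for PCL-indexable projects with marginal resource metrics between $1/2$ and $3/2$.
\end{itemize}

\end{document}
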